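# A SECOND ORDER APPROXIMATION PRINCIPLE FOR CONTROLS WITH A GIVEN NUMBER OF SWITCHINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a nonlinear control system with a compact control set, whose right-hand side and its first two derivatives in the state are continuous and bounded. It is proved that the end-point of any sliding regime can be reached to within $C/N^2$ by a piecewise constant control with $N$ freely placed switchings. No convexity, commutativity or regularity of the regime is assumed, and the exponent is sharp.

The coefficient of $N^{-2}$ in the loss of optimal value is then expressed through the generalized Legendre form. This is done for smooth systems with finitely many control values, at most two of which maximize the Hamiltonian at almost every time; bang-bang controls of all systems affine in a scalar control are included. The formula holds for every free-end problem with a $C^1$ terminal cost, and for normal time-optimal problems with fixed end-points.

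Bibliography: 17 titles.

---

An optimal regime often cannot be carried out. It may be singular or sliding, it may switch infinitely often, and for a smooth system it may be an arbitrary measurable function [4]. By the approximation lemma [2], [3], piecewise constant controls come arbitrarily close to it. The lemma does not say how many switchings this takes.

We answer this question with second order conditions of the kind developed by Agrachev and Gamkrelidze [1], following Kelley, Kopp and Moyer [5] and Goh [6]. The first condition of [1] is the vanishing of a skew-symmetric form. A quantitative counterpart of it bounds the number of switchings, and gives the error $O(N^{-2})$ for every system with two bounded continuous derivatives in the state (Theorem 2.1). The next condition of [1] prescribes the sign of the generalized Legendre form. Under the further assumptions listed in the abstract, the size of this form is exactly the price of a limited number of switchings (Theorem 2.3).

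There are four sections. In §1 we fix the terminology and prove three propositions on second variations. The results are stated in §2. The general estimates are proved in §3, and the exact coefficient is computed in §4.

For general nonlinear systems, the earlier estimates known to us are of at most first order. See [7] and [8], which work on a fixed grid, whereas our switching times are free. Higher order has been obtained for affine systems with a convex control set and commuting controlled fields [9], for two noncommuting controlled fields [10], and under coercivity and regularity assumptions on the optimal control [11]. Rates for regularization by total variation are studied in [12]. For a finite control set, the order $N^{-2}$ of the end-point error can also be extracted from Stoll's reduction of words in two-step nilpotent groups [13]. That route fails for infinite sets, since a circle encloses more area than any polygon of the same length.

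The monotone quadratic forms in Proposition 1.2 come from the symplectic theory of the second variation [14]; a related monotonicity appears in the theory of semibounded canonical systems [15]. Concave penalties are a standard means of producing sparse minimizers. The cube-root law of Theorem 2.3 has a classical analogue in the approximation of convex curves by polygons [16]. The bracket that enters it is known to cause the second order barrier for splitting schemes with positive steps [17].

## §1. Sliding regimes, variations of the switching times, and packets

We study the equation

$$\dot x=f(x,u),\qquad x(0)=x_0,\qquad x\in\mathbf R^n,\quad u\in U, \tag{1.1}$$

where $U$ is a compact metric space. Throughout, $f$, $f_x$ and $f_{xx}$ are continuous on $\mathbf R^n\times U$, and

$$|f|\le B_0,\qquad \|f_x\|\le B_1,\qquad \|f_{xx}\|\le B_2 \tag{1.2}$$

with positive constants. If the trajectories under consideration stay in a bounded set, (1.2) can be arranged by a cut-off.

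A *regime* of duration $T$ is a measurable family $\mu=(\mu_t)$, $0\le t\le T$, of probability measures on $U$. Its trajectory and its adjoint equation, for a row $\psi$, are given by

$$\dot x=\int_U f(x,u)\,d\mu_t(u),\qquad \dot\psi=-\psi\int_U f_x(x(t),u)\,d\mu_t(u). \tag{1.3}$$

We write $\Gamma(t,s)$ for the transition matrix of the linearized equation, so that $\psi(s)=\psi(t)\Gamma(t,s)$. An ordinary control is a regime consisting of point masses. A *control with $N$ switchings* is a piecewise constant control with at most $N+1$ intervals of constancy, called *pieces*.

A sequence of regimes *converges* if the durations converge and the measures $d\mu_t\,dt$ converge weakly. We use the following standard facts [2], [3].

* Every sequence of regimes of bounded duration has a convergent subsequence.
* Convergence of regimes implies uniform convergence of the trajectories and of the matrices $\Gamma$.
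* Every regime is a limit of piecewise constant controls of the same duration (the approximation lemma).

We first vary the lengths of the pieces. Let $f_1,\dots,f_m$ be $C^2$ vector fields satisfying (1.2), and let $e^{sf_j}$ be their flows. Put

$$E(\tau)=e^{\tau_mf_m}\circ\dots\circ e^{\tau_1f_1}(x_0).$$

For $T>0$ we introduce the constants

$$\alpha=e^{B_1T}B_0,\qquad \beta=e^{3B_1T}(B_1+TB_0B_2),\qquad K=\alpha\beta. \tag{1.4}$$

They do not depend on $m$.

**Proposition 1.1.** *Let $\tau_j\ge0$ and $\sum\tau_j\le T$, and let $\psi$ be a row with $|\psi|\le1$. There are columns $\xi_j$ and rows $\eta_j$, with $|\xi_j|\le\alpha$ and $|\eta_j|\le\beta$, having the following property. If $v\in\mathbf R^m$ and $\sum v_j\xi_j=0$, then*

$$E(\tau+sv)=E(\tau)+\tfrac12s^2E''[v]+o(s^2),\qquad \psi E''[v]=\sum_{j<l}v_jv_l(\eta_l\xi_j-\eta_j\xi_l). \tag{1.5}$$

**Proof.** Let $\Pi_j=e^{\tau_mf_m}\circ\dots\circ e^{\tau_{j+1}f_{j+1}}$, and let $F_j=(D\Pi_j\,f_j)\circ\Pi_j^{-1}$ be the field $f_j$ transported by $\Pi_j$. Then

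$$E(\tau+v)=e^{v_mF_m}\circ\dots\circ e^{v_1F_1}(E(\tau)).$$

The first and second variational equations give

$$\|D\Pi_j\|,\ \|D\Pi_j^{-1}\|\le e^{B_1T},\qquad \|D^2\Pi_j\|\le TB_2e^{2B_1T}.$$

Hence $F_j$ is of class $C^1$, with $|F_j|\le\alpha$ and $\|DF_j\|\le\beta$. Evaluating the fields at $E(\tau)$, we have

$$E(\tau+v)=E(\tau)+\sum_jv_jF_j+\sum_{j<l}v_jv_l\,DF_l\,F_j+\frac12\sum_jv_j^2\,DF_j\,F_j+o(|v|^2).$$

Put $\xi_j=F_j(E(\tau))$ and $\eta_j=\psi DF_j(E(\tau))$. If $\sum v_j\xi_j=0$, the linear term vanishes and

$$\psi E''[v]=2\sum_{j<l}v_jv_l\eta_l\xi_j+\sum_jv_j^2\eta_j\xi_j.$$

Subtracting $(\sum v_l\eta_l)(\sum v_j\xi_j)=0$ gives (1.5). ∎

Thus, as in [1], only the skew-symmetric part of the kernel matters. The next proposition shows that such a form cannot be uniformly positive in many variables.

**Proposition 1.2.** *Let $J$ be a real skew-symmetric $d\times d$ matrix with $\|J\|\le1$. Let $X_1,\dots,X_M\in\mathbf R^d$ satisfy $|X_j|^2\le3$, and let $\lambda>0$. Suppose that*

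$$Q(v)=\sum_{j<l}v_jv_l\,X_j^\top JX_l\ \ge\ \lambda|v|^2\qquad\text{whenever}\quad \sum_jv_jX_j=0.$$

*Then $M\le d+5d^2(d+1)/\lambda$.*

**Proof.** The form $Q$ is positive definite on the kernel of $v\mapsto\sum v_jX_j$. By compactness of the unit sphere, there is a $c>0$ for which

$$Q(v)+\frac c2\Bigl|\sum_jv_jX_j\Bigr|^2 \tag{1.6}$$

is positive definite on $\mathbf R^M$. For $0\le l\le M$ and $z\in\mathbf R^d$ define

$$S_l(z)=\min_{v_1,\dots,v_l}\Bigl\{\frac c2|z_0|^2+\sum_{j\le l}v_j\,z_j^\top JX_j\Bigr\},\qquad z_l=z,\quad z_{j-1}=z_j-v_jX_j.$$

The expression in braces is a quadratic form in $(z,v)$. For $z=0$ it equals (1.6) with $v_{l+1}=\dots=v_M=0$. The minimum therefore exists, and $S_l(z)=\frac12z^\top P_lz$ with a symmetric matrix $P_l$. Moreover,

$$S_l(z)=\min_{r\in\mathbf R}\bigl\{S_{l-1}(z-rX_l)+r\,z^\top JX_l\bigr\}.$$

Taking $r=0$ shows that $S_l\le S_{l-1}$. Shifting $r$ by $s$ and using $X_l^\top JX_l=0$ shows that $S_l(z+sX_l)=S_l(z)+s\,z^\top JX_l$. Consequently

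$$P_0\ge P_1\ge\dots\ge P_M,\qquad P_lX_l=JX_l. \tag{1.7}$$

We have no bound for the matrices $P_l$, so we pass to the bounded quantities

$$R(P)=(P+\mathrm iI)^{-1},\qquad \theta_l=\operatorname{tr}\arctan P_l.$$

Let $j<l$, put $A=P_j-P_l\ge0$, and consider the segment $P(s)=P_l+sA$. Along it $dR/ds=-RAR$. Using Hilbert–Schmidt norms, we find

$$\|RAR\|\le\|RA^{1/2}\|_{HS}\,\|A^{1/2}R\|_{HS}=\operatorname{tr}\bigl(A(I+P(s)^2)^{-1}\bigr)=\frac d{ds}\operatorname{tr}\arctan P(s).$$

Therefore $\|R(P_j)-R(P_l)\|\le\theta_j-\theta_l$. In particular the $\theta_l$ do not increase, and $\theta_0-\theta_M\le\pi d$. By (1.7),

$$2X_j^\top JX_l=X_j^\top(P_l-P_j)X_l=(JX_j+\mathrm iX_j)^\top\bigl(R(P_j)-R(P_l)\bigr)(JX_l+\mathrm iX_l).$$

Since $|JX_j+\mathrm iX_j|^2\le6$, it follows that

$$|X_j^\top JX_l|\le3(\theta_j-\theta_l),\qquad j<l. \tag{1.8}$$

Choose $\lfloor M/(d+1)\rfloor$ disjoint groups of $d+1$ consecutive indices. Each group supports a unit vector $v$ with $\sum v_jX_j=0$, and for this vector $\sum_{j<l}|v_jv_l|\le d/2$. If $\Delta$ is the decrease of $\theta$ across the group, (1.8) gives $\lambda\le Q(v)\le3d\Delta/2$. Summing over the groups,

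$$\lambda\lfloor M/(d+1)\rfloor\le3\pi d^2/2\le5d^2.$$

This proves the proposition. ∎

The remaining notions are needed only for Theorem 2.3. Let $U$ be finite and let the fields $f(\cdot,u)$ be infinitely differentiable. Suppose that on some interval a regime is concentrated on two points $u_+,u_-\in U$. Writing $f(\cdot,u_\pm)=g\pm G$, we bring its equation to the form

$$\dot x=g(x)+w(t)G(x),\qquad |w(t)|\le1. \tag{1.9}$$

We use the bracket $[X,Y]=DY\,X-DX\,Y$. For a solution $\psi$ of the adjoint equation we put, along the trajectory,

$$\varphi=\psi G,\qquad b=\psi[g,[g,G]],\qquad k=\psi[G,[g,G]].$$

The functions $b$ and $k$ are Lipschitz, and

$$\dot\varphi=\psi[g,G],\qquad \ddot\varphi=b+kw\quad\text{almost everywhere}. \tag{1.10}$$

The function $k$ is the *generalized Legendre form*. In the notation of [1], $k=-\psi\,\mathfrak L_1f[1,1]$. It does not change when $u_+$ and $u_-$ are interchanged.

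By a *packet of size $h\le1$* on such an interval $[t',t'']$ we mean a replacement of $w$ by $w+\dot y$, where $y$ is Lipschitz and

$$y(t')=y(t'')=0,\qquad |w+\dot y|\le1,\qquad |y(t)|\le Ch,\qquad \Bigl|\int_{t'}^ty\,ds\Bigr|\le Ch^2.$$

**Proposition 1.3.** *Let packets of size $h$ be applied to a regime of duration $T$ on nonoverlapping intervals $I_1,\dots,I_p$. The pair $u_\pm$ may depend on the interval. Then the displacement $e$ of the end-point satisfies*

$$|e|=O(h^2),\qquad -\psi(T)e=\sum_{l=1}^p\int_{I_l}\Bigl(\dot\varphi\,y+\frac12ky^2\Bigr)dt+O(h^3). \tag{1.11}$$

*Here $\psi$, $\varphi$ and $k$ refer to the unperturbed regime. The constants depend only on the system and on bounds for $C$, $p$, $T$ and $|\psi(T)|$.*

**Proof.** We use Goh's transformation. Let $x$ and $\hat x$ be the old and new trajectories, and let $\bar f(t,x)$ be the old right-hand side. Set $y=0$ outside the intervals, and put $z(t)=e^{-y(t)G}(\hat x(t))$. Then $z(0)=x_0$, $z(T)=\hat x(T)$, and

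$$\dot z=\bar f(t,z)+y[G,g](z)+\tfrac12y^2[G,[G,g]](z)+O(h^3).$$

The curve $z$ is uniformly Lipschitz. Integration by parts on each interval therefore gives $\int_0^ty[G,g](z)\,ds=O(h^2)$, and Gronwall's inequality gives $z-x=O(h^2)$. Hence

$$\frac d{dt}(z-x)=\bar f_x(t,x)(z-x)+y[G,g](x)+\tfrac12y^2[G,[G,g]](x)+O(h^3).$$

Multiply by $\psi$ and integrate, using $\psi[G,g]=-\dot\varphi$ and $\psi[G,[G,g]]=-k$. ∎

## §2. Statement of the approximation principle

Our main result requires only the standing assumptions on (1.1).

**Theorem 2.1 (approximation principle).** *There is a constant $C$, depending only on $n,T,B_0,B_1,B_2$, with the following property. Let $\tilde x$ be the trajectory of any regime of duration $T$. For every $N\ge1$ there is a control with $N$ switchings, of the same duration, whose trajectory $x$ satisfies*

$$|x(T)-\tilde x(T)|+\int_0^T|x(t)-\tilde x(t)|^2\,dt\le\frac C{N^2}. \tag{2.1}$$

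In particular, the set attainable at time $T$ with $N$ switchings is within Hausdorff distance $C/N^2$ of the closure of the whole attainable set. Integral functionals and a $C^2$ dependence of $f$ on time are covered by adding coordinates.

For a system affine in a control that ranges over a compact polyhedron, take $U$ to be the set of vertices. The theorem then becomes a quantitative bang-bang principle, with no conditions on the Lie brackets.

The exponent is best possible for each term of (2.1). Consider

$$\dot x_1=u,\qquad \dot x_2=x_1^2,\qquad u=\pm1,\qquad \tilde x\equiv0. \tag{2.2}$$

On a piece of length $\tau$ we have $\int x_1^2\,dt\ge\tau^3/12$. Both terms are therefore at least $T^3/(12(N+1)^2)$.

We apply the principle to two problems.

*Problem I.* The duration $T$ is fixed and the right end is free. The cost is $\Phi(x(T))$, where $\Phi\in C^1(\mathbf R^n)$.

*Problem II.* The trajectory must end at a given point $x_*\ne x_0$, attainable by some regime. The cost is the duration.

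In either problem, let $V$ be the least cost of an admissible regime. Let $V_N$ be the least cost of an admissible control with $N$ switchings, with $V_N=\infty$ if there is none. The minima exist by compactness. We call $V_N-V$ the *loss*.

The maximum principle for regimes [2], [3] asserts that an optimal regime $\mu$ of duration $T$ has a solution $\psi$ of the adjoint equation, its *multiplier*, and a constant $H$ such that

$$\max_{u\in U}\psi(t)f(x(t),u)=H,\qquad 0\le t\le T, \tag{2.3}$$

and $\mu_t$ is concentrated on the points of maximum for almost all $t$. In Problem I, $\psi(T)=-\Phi_x(x(T))$. In Problem II, $\psi\ne0$ and $H\ge0$.

We call a regime *normal* if no nonzero solution of the adjoint equation satisfies $\psi(t)f(x(t),u)=0$ almost everywhere with respect to $d\mu_t\,dt$. A normal optimal regime of Problem II has $H>0$. We normalize its multiplier by $H=1$, and normality then makes it unique.

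**Theorem 2.2.** *In Problem I, $V_N-V=O(N^{-2})$ as $N\to\infty$. The same holds in Problem II if all its optimal regimes are normal.*

Some assumption is needed in Problem II. If we add the equation $\dot x_3=1$ to (2.2) and take $x_*=(0,0,1)$, then $V=1$, while $V_N=\infty$ for every $N$.

Now let $U$ be a finite set with at least two points, and let the fields $f(\cdot,u)$ be infinitely differentiable. We impose the following condition.

**(A)** *For every optimal regime, the maximum in (2.3) is attained at no more than two points of $U$ for almost all $t$.*

For the bang-bang controls of a system (1.9), the set $U$ has two points and (A) is no restriction. For a polyhedron, (A) says that the maximizing face is almost always a vertex or an edge.

When $\mu_t$ is supported on exactly two points, put $\kappa(t)=k(t)(1-w(t)^2)^2$, in the notation of §1 with $\psi$ the multiplier. When $\mu_t$ is a point mass, put $\kappa(t)=0$. The *Legendre length* of the optimal regime is

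$$L(\mu)=\int_0^T\kappa(t)^{1/3}\,dt.$$

**Theorem 2.3.** *Let $U$ be finite, let the fields be infinitely differentiable, and let* (A) *hold. Consider Problem I, or Problem II with all optimal regimes normal. Then $\kappa\ge0$ almost everywhere along every optimal regime, and*

$$\lim_{N\to\infty}N^2(V_N-V)=\frac1{24}\min_\mu L(\mu)^3, \tag{2.4}$$

*where the minimum is taken over the optimal regimes.*

*Suppose that this minimum is positive, and that controls realizing $V_N$ converge to $\mu$ along a sequence $N\to\infty$. Then $\mu$ realizes the minimum, and the measures that put mass $1/N$ at each switching time converge weakly to $\kappa^{1/3}dt/L(\mu)$.*

The inequality $\kappa\ge0$ is the classical generalized Legendre condition. Formula (2.4) requires neither uniqueness or regularity of the optimal regime nor a sufficient condition of second order. It shows that, under the assumptions of the theorem, the loss is $o(N^{-2})$ exactly when the Legendre form vanishes almost everywhere on the sliding part of some optimal regime.

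As an example, take the car $\dot x_1=\cos x_3$, $\dot x_2=\sin x_3$, $\dot x_3=\pm1$. Let it be required to reach, in least time, the position at distance $T$ straight ahead with its original heading. Here $w=0$ and $k=1$, so the loss is asymptotic to $T^3/(24N^2)$.

## §3. Proof of Theorems 2.1 and 2.2

Both theorems rest on the following lemma, which is proved at the end of the section. We use the notation of Proposition 1.1 and put $c_n=7(2n+1)^3$.

**Lemma.** *Let $\tau^0_j\ge0$ and $\sum_j\tau^0_j\le T$. Let $S\subset\{1,\dots,m\}$, $\delta=\sum_{j\in S}\tau_j^0$ and $N\ge c_n$. Then the numbers $\tau_j^0$, $j\in S$, can be replaced by nonnegative numbers with the same sum, at most $N$ of them nonzero, so that the resulting vector $\tau$ satisfies*

$$|E(\tau)-E(\tau^0)|\le\frac{2c_n^2K\delta^2}{N^2}. \tag{3.1}$$

**Proof of Theorem 2.1.** The left-hand side of (2.1) is bounded in terms of $B_0$ and $T$ for every control, so we may assume that $N\ge c_{n+2}$. By the approximation lemma, we may also assume that $\tilde x$ corresponds to a piecewise constant control, at the price of a uniform error $N^{-2}$.

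Let this control equal $u_j$ on $(t_{j-1},t_j)$, $j=1,\dots,m$. After subdivision, $\tau_j^0=t_j-t_{j-1}\le1/N$.

Fix a smooth compactly supported function $\omega(x,t)$ that equals $|x|^2+t^2$ for $|x|\le2B_0T$ and $|t|\le T$. On the space $\mathbf R^{n+2}$ of points $(x,t,z)$ consider the fields

$$a_j=\bigl(f(x,u_j),\,1,\,0\bigr),\qquad r_j=\bigl(0,\,0,\,\omega(x-\tilde x(t_j),\,t-t_j)\bigr).$$

They satisfy bounds of the form (1.2), with constants depending only on $n,T,B_0,B_1,B_2$. Start from $(x_0,0,0)$ and follow $a_1,r_1,a_2,r_2,\dots$, giving both $a_j$ and $r_j$ the time $\tau_j^0$. The total time is $2T$, and the end-point is $(\tilde x(T),T,0)$.

Apply the lemma, taking for $S$ the places occupied by the $a_j$. The new lengths $\tau_j$ define a control of duration $T$ with at most $N$ pieces. Let $x$ be its trajectory, and put $s_j=\tau_1+\dots+\tau_j$. The $x$- and $z$-components of (3.1) give

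$$|x(T)-\tilde x(T)|+\sum_j\tau_j^0\bigl(|x(s_j)-\tilde x(t_j)|^2+|s_j-t_j|^2\bigr)\le\frac{C'}{N^2}.$$

For $t_{j-1}\le t\le t_j$ we have

$$|x(t)-\tilde x(t)|\le|x(s_j)-\tilde x(t_j)|+B_0|s_j-t_j|+2B_0/N.$$

Squaring and integrating, we obtain (2.1). ∎

For Problem II we must also restore the end-point without adding switchings.

**Proposition 3.1.** *Let $\mu$ be a normal optimal regime of Problem II, with duration $T$ and multiplier $\psi$. Let regimes $\nu^j$, with durations $T_j$ and end-points $x_*+e_j$, converge to $\mu$. For large $j$ there is a regime ending at $x_*$ whose duration is*

$$T_j-\psi(T)e_j+o(|e_j|).$$

*It is obtained from $\nu^j$ by a change of time whose derivative tends uniformly to $1$, together with a change of the measures $\nu_t^j$ that preserves their supports.*

**Proof.** Let $x$ and $\Gamma$ correspond to $\mu$. Define the row $\chi(t,u)=(\Gamma(T,t)f(x(t),u))^\top$, and extend it by $\chi(t,u)=\chi(T,u)$ for $t>T$. Normality means that the matrix

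$$A=\int_0^T\!\!\int_U\chi^\top\chi\,d\mu_t\,dt$$

is invertible. For small $a\in\mathbf R^n$ consider

$$\dot x=\int_U(1+\chi(t,u)a)\,f(x,u)\,d\nu^j_t(u),\qquad 0\le t\le T_j.$$

Introduce a new time $s$ by $\dot s=\int_U(1+\chi a)\,d\nu_t^j$. The equation becomes that of the regime $(1+\chi a)\nu_t^j/\dot s$, whose duration is $T_j+\iint\chi a\,d\nu_t^j\,dt$.

Let $E_j(a)$ be its end-point. The maps $E_j$ have uniformly bounded second derivatives near $0$. Also $E_j(0)=x_*+e_j$, $e_j\to0$, and $DE_j(0)\to A$. By the inverse function theorem, $E_j(a_j)=x_*$ for some $a_j=-A^{-1}e_j+o(|e_j|)$.

Finally, $\psi f=1$ almost everywhere with respect to $d\mu_t\,dt$. Hence $\psi(T)A=\iint\chi\,d\mu_t\,dt$, which gives the asserted duration. ∎

**Proof of Theorem 2.2.** For Problem I, apply Theorem 2.1 to an optimal regime and use the fact that $\Phi$ is locally Lipschitz.

For Problem II we first show that there are $\varepsilon_0,C_0>0$ with the following property: if a control with $N$ switchings has duration $T'\le V+\varepsilon_0$ and ends at $x_*+e$, where $|e|\le\varepsilon_0$, then

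$$V_N\le T'+C_0|e|. \tag{3.2}$$

Otherwise there are counterexamples with $\varepsilon_0=1/j$ and $C_0=j$. A subsequence of them converges to a regime that ends at $x_*$ and has duration at most $V$. This regime is optimal, hence normal. The correction of Proposition 3.1 adds no switchings, and we obtain a contradiction.

Applying (3.2) to the controls given by Theorem 2.1 completes the proof. ∎

**Proof of the lemma.** We may assume that $\delta>0$. Put

$$q=N/c_n\ge1,\qquad h=\delta/q,\qquad \varepsilon=K\delta^2/q^2,\qquad p(s)=\frac Kq\int_0^s\max(h-r,0)\,dr.$$

Then $0\le p(s)\le Khs/q$ for $s\ge0$, and $p''=-K/q$ on $(0,h)$. We minimize

$$W(\tau)=\sqrt{|E(\tau)-E(\tau^0)|^2+\varepsilon^2}+\sum_{j\in S}p(\tau_j)$$

over the simplex defined by $\tau_j\ge0$, $\sum_{j\in S}\tau_j=\delta$, and $\tau_j=\tau_j^0$ for $j\notin S$. Let $\tau$ be a point of minimum. Since $W(\tau)\le W(\tau^0)\le2\varepsilon$, inequality (3.1) holds. It remains to count the nonzero $\tau_j$ with $j\in S$.

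At most $q$ of them satisfy $\tau_j\ge h$. Let $S'$ be the set of $j\in S$ with $0<\tau_j<h$, and let $M$ be its cardinality. Apply Proposition 1.1 at $\tau$ with

$$\psi=\frac{(E(\tau)-E(\tau^0))^\top}{\sqrt{|E(\tau)-E(\tau^0)|^2+\varepsilon^2}}.$$

Let $v$ be supported on $S'$, with $\sum v_j=0$ and $\sum v_j\xi_j=0$. Then $\tau+sv$ lies in the simplex for small $s$ of either sign. The coefficient of $s^2$ in $W(\tau+sv)$ must be nonnegative, so that

$$\sum_{j<l}v_jv_l(\eta_l\xi_j-\eta_j\xi_l)\ge\frac Kq|v|^2. \tag{3.3}$$

For $j\in S'$ put $X_j=(\xi_j/\alpha,\ \eta_j^\top/\beta,\ 1)\in\mathbf R^d$, where $d=2n+1$. Then $|X_j|^2\le3$, and

$$\eta_l\xi_j-\eta_j\xi_l=K\,X_j^\top JX_l,\qquad J=\begin{pmatrix}0&I&0\\-I&0&0\\0&0&0\end{pmatrix}.$$

The equality $\sum v_jX_j=0$ implies both restrictions imposed on $v$. By (3.3), Proposition 1.2 applies with $\lambda=1/q$. The number of nonzero $\tau_j$, $j\in S$, is therefore at most

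$$q+M\le q+d+5d^2(d+1)q\le7d^3q=N,$$

where we have used $d\ge3$. ∎

**Remark.** The constant $K$ is affine in $B_2$, and this gives the sharp rate for less smooth systems as well. Suppose that the assumption on $f_{xx}$ is replaced by a uniform Hölder condition on $f_x$ in $x$, with exponent $\gamma\in(0,1]$. Convolution in $x$ with an even kernel of width $1/N$ changes $f$, and hence every trajectory, by $O(N^{-1-\gamma})$. It preserves $B_0$ and $B_1$ and gives $B_2=O(N^{1-\gamma})$. By (3.1), the end-point error is then $O(N^{-1-\gamma})$. Example (2.2) with $\dot x_2=|x_1|^{1+\gamma}$ shows that this exponent cannot be improved.

## §4. The expression of the loss in terms of the Legendre form

In this section we prove Theorem 2.3. The following observation allows us to treat the two problems together.

Let admissible regimes with costs $c_j$ converge to an optimal regime $\mu$ with multiplier $\psi$. Apply to them packets of size $h_j\to0$ on a bounded number of intervals, and let $e_j$ be the displacements of the end-points. The perturbed regimes still converge to $\mu$, and we obtain admissible regimes with costs

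$$c_j-\psi(T)e_j+o(h_j^2). \tag{4.1}$$

In Problem I these are the perturbed regimes themselves. In Problem II they are supplied by Proposition 3.1.

For an optimal regime, let $Z$ be the set of times at which the maximum in (2.3) is attained at three or more points. It is closed, and by (A) it has measure zero. Every other time has a neighborhood on which all points of maximum belong to a fixed pair $u_\pm$, so that (1.9) and (1.10) apply.

In such a neighborhood, $w=\operatorname{sign}\varphi$ almost everywhere on $\{\varphi\ne0\}$. The derivative of a Lipschitz function vanishes almost everywhere on its zero set. Hence

$$\varphi=\dot\varphi=\ddot\varphi=0\quad\text{almost everywhere on }\{|w|<1\}. \tag{4.2}$$

*The upper estimate.* Fix an optimal regime $\mu$, a number $\delta>0$, and a positive continuous function $\rho$ with $\int_0^T\rho\,dt=1$. Cover $Z$ by a finite union $O$ of relatively open intervals of total length at most $\delta$. Divide the rest of $[0,T]$ into finitely many intervals $I_l$, on each of which a fixed pair contains all points of maximum.

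Let $q\to\infty$. Divide $I_l$ into $\lceil\frac q2\int_{I_l}\rho\,dt\rceil$ blocks with equal integrals of $\rho$. The block containing $t$ has length

$$\ell=\frac{2+o(1)}{q\rho(t)}.$$

On each block regard $(1-w)/2$ as a mass density. Take the interval whose length is the total mass and whose midpoint is the center of mass. It lies in the block, because the density is between $0$ and $1$. Put $\hat w=-1$ on this interval and $\hat w=1$ on the rest of the block. Altogether, $\hat w$ has at most $q+O(1)$ pieces.

The difference $\hat w-w$ is orthogonal to $1$ and $t$ on each block. Its successive primitives $y$ and $Y$, taken from the left end of the block, thus vanish at both ends. Moreover, $y=O(q^{-1})$ and $Y=O(q^{-2})$. We have constructed a packet of size $1/q$ on each $I_l$. By (1.11) and integration by parts,

$$-\psi(T)e=\sum_l\int_{I_l}\Bigl(-\ddot\varphi\,Y+\frac12ky^2\Bigr)dt+O(q^{-3}). \tag{4.3}$$

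Let $t$ be a Lebesgue point of $w$ interior to some $I_l$, and consider the block containing it.

If $|w(t)|<1$, rescale the block to unit length. Then $y/\ell$ converges uniformly to the broken line produced by the constant control $w(t)$. This line passes successively through the values $0,a,-a,0$, where $a=(1-w(t)^2)/4$. The mean of $y^2$ over the block is therefore

$$\Bigl(\frac{(1-w(t)^2)^2}{48}+o(1)\Bigr)\ell^2. \tag{4.4}$$

If $|w(t)|=1$, then $\hat w-w(t)$ and $w-w(t)$ have constant sign and equal integrals over the block. Thus $\int|\hat w-w|=o(\ell)$, so that $y=o(\ell)$ and $Y=o(\ell^2)$. Again (4.4) holds.

Together with (4.2), this shows that $q^2\ddot\varphi Y\to0$ boundedly almost everywhere. Since $k$ is Lipschitz on $I_l$, we may replace $y^2$ in (4.3) by its means over the blocks, with error $O(q^{-3})$. Dominated convergence and (4.1) now give admissible regimes with cost

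$$V+\frac1{24q^2}\int_{[0,T]\setminus O}\frac{\kappa}{\rho^2}\,dt+o(q^{-2}). \tag{4.5}$$

This cost is at least $V$ for every $\rho$. Hence $\kappa\ge0$ almost everywhere outside $O$. Since $\delta$ is arbitrary, $\kappa\ge0$ almost everywhere.

For large $q$, the regime just obtained is a control with at most $q+O(1)$ pieces, apart from finitely many intervals of total length at most $2\delta$. On those intervals use the approximation lemma to make it piecewise constant, moving the end-point by at most $\delta q^{-2}$. Then use the lemma of §3 to reduce the number of these new pieces to $\lceil\sqrt\delta\,q\rceil$.

The two operations move the end-point by at most $C_1\delta q^{-2}$. By the local Lipschitz property of $\Phi$, or by (3.2), this adds at most $C_2\delta q^{-2}$ to the cost. The constants $C_1$ and $C_2$ do not depend on $\delta$ or $q$. The resulting control has at most $(1+\sqrt\delta)q+O(1)$ switchings, and so

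$$\limsup_{N\to\infty}N^2(V_N-V)\le(1+\sqrt\delta)^2\Bigl(\frac1{24}\int_0^T\frac\kappa{\rho^2}\,dt+C_2\delta\Bigr).$$

Let $\delta\to0$. Next let $\rho$ tend almost everywhere, between fixed positive bounds, to the normalized function $(\kappa+\varepsilon)^{1/3}$. Finally let $\varepsilon\to0$. We obtain

$$\limsup_{N\to\infty}N^2(V_N-V)\le L(\mu)^3/24\qquad\text{for every optimal }\mu. \tag{4.6}$$

*The lower estimate.* Let controls $u_N$, with trajectories $x_N$, realize $V_N$ and converge to a regime $\mu$ along a sequence $N\to\infty$. By Theorem 2.2, $\mu$ is optimal. Let $\psi$ and $H$ be its multiplier and constant.

We first show that there are solutions $\psi_N$ of the adjoint equations for $u_N$, and constants $H_N$, such that

$$\psi_N(t)f(x_N(t),u_N(t))\equiv H_N,\qquad \psi_N\to\psi\ \text{uniformly},\qquad H_N\to H. \tag{4.7}$$

For any solution of the adjoint equation, $\psi_Nf$ is constant on each piece. Its value is the product of the terminal row $\psi_N$ and the derivative of the end-point with respect to the length of that piece. The identity in (4.7) is therefore the Lagrange multiplier rule for the lengths of the pieces.

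In Problem I the terminal row is $-\Phi_x(x_N(T))$, so $\psi_N\to\psi$. Passing to the limit in $\int|\psi_Nf-H_N|\,dt=0$ gives $H_N\to H$.

In Problem II the rule gives $\psi_N\ne0$, and we normalize its terminal value to unit length. Any limit $(\psi',H')$ satisfies $\psi'f=H'$ almost everywhere with respect to $d\mu_t\,dt$. Normality gives $\psi'=H'\psi$, and hence $H'\ne0$. Dividing by $H_N$, we obtain (4.7).

Let $\Omega\subset(0,T)$ be the open set of times near which the maximum in (2.3) is attained at exactly the same two points and $|b|<k$. On $\Omega$ we have $\varphi\equiv0$. After a change on a null set, $w=-b/k$ there, and $\kappa$ is positive and continuous. We claim that

$$L(\mu)=\int_\Omega\kappa^{1/3}\,dt. \tag{4.8}$$

By (4.2) and (1.10), almost every time $t$ with $\kappa(t)>0$ lies outside $Z$, is a density point of $\{\varphi=0\}$, and satisfies $|b(t)|<k(t)$. Near such a time, $\ddot\varphi=b+k\operatorname{sign}\varphi$ has the sign of $\varphi$ wherever $\varphi\ne0$. Thus $\varphi$ can have neither a positive maximum nor a negative minimum between two nearby zeros. It vanishes near $t$, so $t\in\Omega$. This proves (4.8).

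If $\Omega$ is empty, then $L(\mu)=0$ and no lower estimate is needed. Otherwise choose disjoint compact intervals $I_1,\dots,I_p\subset\Omega$ of positive length, and put $L_l=\int_{I_l}\kappa^{1/3}dt>0$. We examine one of them, $I_l$.

By (4.7), for large $N$ the control $u_N$ takes only the two values $u_\pm$ on $I_l$. Let $w_N=\pm1$, $\varphi_N$, $b_N$ and $k_N$ be the corresponding functions. The functions $b_N$ and $k_N$ are uniformly Lipschitz and converge uniformly to $b$ and $k$. Also by (4.7), $\varphi_N=0$ at every switching time inside $I_l$.

Denote these times by $s_0<\dots<s_M$, where $M=M_l$ depends on $N$. Since $w_N$ converges weakly to $w$ and $|w|<1$, the longest interval of constancy within $I_l$ tends to zero.

Consider the piece $[s_{j-1},s_j]$, with length $\tau_j$ and midpoint $m_j$. On it $\ddot\varphi_N=b_N\pm k_N$ is uniformly Lipschitz and bounded away from zero, while $\dot\varphi_N$ has mean zero. Therefore

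$$\dot\varphi_N(t)=\gamma_j(t-m_j)+O(\tau_j^2),\qquad \gamma_j=k(m_j)\bigl(w_N(m_j)-w(m_j)\bigr)+o(1). \tag{4.9}$$

Here and below the remainders are uniform in $j$.

At both ends of the piece, $|\dot\varphi_N|=\frac12|\gamma_j|\tau_j(1+O(\tau_j))$. The ratio of these two values is $1+O(\tau_j)$. Since $\sum\tau_j\le T$, all the numbers $|\dot\varphi_N(s_j)|$ are comparable, with constants independent of $N$. Hence all the $\tau_j$ are comparable to $1/M$. On $[s_0,s_M]$ we thus have

$$\dot\varphi_N=O(M^{-1}),\qquad \varphi_N=O(M^{-2}).$$

Let $t'$ and $t''$ be zeros of $\dot\varphi_N$ in the first and last of these pieces. Put

$$y=-\dot\varphi_N/k_N\quad\text{on }[t',t''].$$

Then $y=O(M^{-1})$, and integration by parts gives $\int_{t'}^ty\,ds=O(M^{-2})$. By (1.10),

$$w_N+\dot y=-b_N/k_N+O(M^{-1}),$$

which lies in $[-1,1]$ for large $N$. So $y$ defines a packet of size $1/M$.

Apply these packets to $u_N$ on all the intervals at once, and put $h=\max_l(1/M_l)$. The cost (4.1) cannot be less than $V$. Using (1.11) and (4.7), we conclude that

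$$V_N-V\ge\sum_l\int_{t'_l}^{t''_l}\frac{\dot\varphi_N^2}{2k_N}\,dt-o(h^2). \tag{4.10}$$

To evaluate the integral, group the complete pieces in $[t'_l,t''_l]$ into consecutive pairs, discarding one piece if necessary. There are at most $M_l/2$ pairs, and they cover $I_l$ up to a set of measure $o(1)$.

Let $\tau_\pm$ be the lengths of the pieces of one pair on which $w_N=\pm1$, and put $\ell=\tau_++\tau_-$. We evaluate $w$, $k$ and $\kappa$ at their common end. Continuity of $\dot\varphi_N$ and (4.9) give $(1-w)\tau_+=(1+o(1))(1+w)\tau_-$. Hence $\tau_\pm=(1+o(1))\,\ell(1\pm w)/2$. By (4.9), the contribution of the pair is

$$(1+o(1))\,\frac k{24}\bigl((1-w)^2\tau_+^3+(1+w)^2\tau_-^3\bigr)=(1+o(1))\,\frac{\kappa\ell^3}{96}.$$

The sum of $\kappa^{1/3}\ell$ over the pairs tends to $L_l$. By Hölder's inequality, the $l$th integral in (4.10) is at least $(1+o(1))L_l^3/(24M_l^2)$. These terms absorb the remainder $o(h^2)$. Since $\sum M_l\le N$, a second application of Hölder's inequality gives

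$$V_N-V\ge\frac{1+o(1)}{24}\sum_l\frac{L_l^3}{M_l^2}\ge\frac{1+o(1)}{24N^2}\Bigl(\sum_lL_l\Bigr)^3. \tag{4.11}$$

By (4.8), $\sum L_l$ can be taken arbitrarily close to $L(\mu)$. Thus $\liminf N^2(V_N-V)\ge L(\mu)^3/24$ along our sequence. Every sequence of controls realizing $V_N$, with $N\to\infty$, has a convergent subsequence. Together with (4.6), this proves (2.4) and shows that every limit $\mu$ minimizes $L$.

*The distribution of the switchings.* Let $L=L(\mu)>0$, and let $\sigma$ be a weak limit of the measures in the theorem. Its total mass is at most $1$, and along the corresponding subsequence $\limsup M_l/N\le\sigma(I_l)$.

Fix $I_1$, and choose the other intervals so that the sum of their $L_l$ approaches $L-L_1>0$. Apply Hölder's inequality to those other intervals in the first inequality of (4.11). In view of (2.4), we obtain

$$\frac{L_1^3}{\sigma(I_1)^2}+\frac{(L-L_1)^3}{(1-\sigma(I_1))^2}\le L^3.$$

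As a function of $\sigma(I_1)\in[0,1]$, the left-hand side has the minimum $L^3$, attained only at $L_1/L$. Hence $\sigma$ agrees with $\kappa^{1/3}dt/L$ on every compact interval of positive length in $\Omega$. The latter measure already has mass $1$ on $\Omega$, so the two measures coincide. Theorem 2.3 is proved. ∎

**Remark.** When sliding among three or more values occurs, Theorem 2.2 still applies, but we make no assertion about the existence of the limit (2.4). When that limit is zero, we have not determined the true order of the loss. It is natural to ask what part the higher Legendre operators of [1] play in that case.

## BIBLIOGRAPHY

1. A. A. Agrachev and R. V. Gamkrelidze, *A second order optimality principle for a time-optimal problem*, Math. USSR Sb. **29** (1976), 547–576.

2. R. V. Gamkrelidze, *Principles of optimal control theory*, Plenum Press, New York, 1978.

3. J. Warga, *Optimal control of differential and functional equations*, Academic Press, New York, 1972.

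4. H. J. Sussmann, *A weak regularity theorem for real analytic optimal control problems*, Rev. Mat. Iberoamericana **2** (1986), 307–317.

5. H. J. Kelley, R. E. Kopp and H. G. Moyer, *Singular extremals*, Topics in Optimization, Academic Press, New York, 1967, pp. 63–101.

6. B. S. Goh, *Necessary conditions for singular extremals involving multiple control variables*, SIAM J. Control **4** (1966), 716–731.

7. G. Grammel, *Towards fully discretized differential inclusions*, Set-Valued Anal. **11** (2003), 1–8.

8. S. Sager, H. G. Bock and M. Diehl, *The integer approximation error in mixed-integer optimal control*, Math. Program. **133** (2012), 1–23.

9. V. M. Veliov, *On the time-discretization of control systems*, SIAM J. Control Optim. **35** (1997), 1470–1486.

10. M. I. Krastanov and V. M. Veliov, *High-order approximations to nonholonomic affine control systems*, Large-Scale Scientific Computing, Lecture Notes in Comput. Sci., vol. 5910, Springer, Berlin, 2010, pp. 294–301.

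11. A. L. Dontchev, W. W. Hager and V. M. Veliov, *Second-order Runge–Kutta approximations in control constrained optimal control*, SIAM J. Numer. Anal. **38** (2000), 202–226.

12. M. Caponigro, R. Ghezzi, B. Piccoli and E. Trélat, *Regularization of chattering phenomena via bounded variation controls*, IEEE Trans. Automat. Control **63** (2018), 2046–2060.

13. M. Stoll, *On the asymptotics of the growth of 2-step nilpotent groups*, J. London Math. Soc. (2) **58** (1998), 38–48.

14. A. A. Agrachev and R. V. Gamkrelidze, *Symplectic geometry for optimal control*, Nonlinear Controllability and Optimal Control (H. J. Sussmann, editor), Marcel Dekker, New York, 1990, pp. 263–277.

15. C. Remling and K. Scarbrough, *Oscillation theory and semibounded canonical systems*, J. Spectr. Theory **10** (2020), 1333–1359.

16. D. E. McClure and R. A. Vitale, *Polygonal approximation of plane convex bodies*, J. Math. Anal. Appl. **51** (1975), 326–358.

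17. K. Beauchard, A. Laurent and F. Marbach, *Control theory and splitting methods*, preprint, 2024.
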